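# Safety with Inaccurate Soft Constrained MPC Value Functions: When a Larger Slack Penalty Compensates for Learning Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive control (MPC) law can be approximated by a one-step lookahead on a learned soft constrained value function. The existing constraint satisfaction guarantee requires a large slack penalty and a learning error below half the stage cost outside the tightened feasible set. We ask whether a larger penalty can replace the second requirement. We assume a sufficiently contractive terminal set and, as in the existing guarantee, that the soft constrained problem remains feasible in closed loop. For linear systems the answer is yes: with horizon $N$, tightening $\eta$ and a large penalty weight $\rho$, errors of size $\eta\rho/(2N+O(\sqrt N))$ cannot cause a constraint violation. A planar example with small $\eta$ shows that the leading term $2N$ is optimal. Without exponentially unstable modes, the tolerated error does not vanish as $N$ grows. For nonlinear systems the answer is no: one fixed smooth error, arbitrarily close to the known threshold, can cause violations for every $\rho$. Finally, for penalties that are nondecreasing along the horizon and satisfy a terminal slack condition, we determine the worst-case tolerated error over all nonlinear systems as $\rho\to\infty$, up to one prediction step.

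## 1. Introduction

Learned value functions reduce the online computations of model predictive control (MPC) to an optimization over a single input. Chatzikiriakos et al. (2024) proposed a design of this type that needs no robust MPC machinery. The state constraints $\mathcal X$ are tightened by a constant $\eta$ and softened with a penalty weight $\rho$. The resulting value function $V$ is replaced by an approximation $\tilde V$ with error at most $\hat\varepsilon$, and the applied input is

$$\tilde u(x)\in\arg\min_{u\in\mathcal U}\ \ell(x,u)+\tilde V(f(x,u)).\tag{1}$$

Their Theorem 4 gives constraint satisfaction from the tightened feasible set $\mathcal X_N^\eta$ if the soft constrained problem stays feasible and

$$\eta\rho\ge V_{\max}+4\hat\varepsilon,\qquad 2\hat\varepsilon<\ell_{\min}:=\inf_{x\in\mathcal X\setminus\mathcal X_N^\eta}\ell(x,0),\tag{2}$$

where $V_{\max}$ bounds $V$ on $\mathcal X_N^\eta$.

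The first condition can be met by increasing $\rho$, but the second cannot. In the example of that paper, the first allows $\hat\varepsilon\le 36.5$ and the second only about $0.25$. If $\mathcal X$ is compact and the stage cost is $\ell=\|x\|_Q^2+\|u\|_R^2$ with singular $Q$, then $\ell_{\min}=0$ and no positive error is covered.

The same paper learns $V$ as the sum of a *performance* part and a *safety* part. One might expect that, for large $\rho$, only the safety part must be accurate to keep the system safe. This leads to our question: **can a large slack penalty compensate for an error that exceeds the stage cost?** The difficulty is that such an error can make the controller postpone its plan repeatedly, while the planned violation grows a little at each step.

*Contributions:* We measure robustness by the *relative tolerance* $\tau$, the largest ratio $\hat\varepsilon/(\eta\rho)$ that guarantees constraint satisfaction as $\rho\to\infty$. Under a contraction assumption on the terminal set and the feasibility assumption above, we prove the following.

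- For linear systems, the second condition in (2) can be dropped without changing the MPC problem or the controller, at the price of a larger $\rho$. We obtain $\tau\ge1/(2N+O(\sqrt N))$ (Theorem 2). The proof uses the future of the closed loop itself as part of a candidate solution.
- For one planar linear system and small $\eta$, $\tau\le1/(2N-2)$ at every horizon (Theorem 3). For linear systems with no eigenvalue outside the unit circle, $\tau$ stays bounded away from zero as $N$ grows (Theorem 4).
- For nonlinear systems, the factor $2$ in the second condition of (2) cannot be reduced, however large $\rho$ is (Theorem 5).
- For penalties that are nondecreasing along the horizon, we bound the worst case of $\tau$ over nonlinear systems from both sides (Theorem 6 and Corollary 7). It is zero if all stages use the same penalty. It is asymptotically $1/(2eN)$ for the best weights bounded by one, and $1/(2N)$ for the best $1$-Lipschitz penalties.

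*Related work:* The soft constrained formulation goes back to Zeilinger et al. (2014). Milios et al. (2025) use the objective in (1) to train a policy and refer to the argument behind (2) for constraint satisfaction. Their obstacle avoidance experiment has a singular $Q$ and an estimated error bound of $93.7$, so errors outside the range of (2) occur in practice. Turan et al. (2023) learn separate convex surrogates of cost and slack for linear systems. The loss of $2\hat\varepsilon$ per lookahead step is classical (Bertsekas and Tsitsiklis, 1996).

Wabersich and Zeilinger (2023) observed that shifting a plan need not reduce its total slack. They enforce a decrease through a tightening that grows along the horizon. Didier and Zeilinger (2024) build on this to prove input-to-state stability of the safe set under approximation errors, and Huang et al. (2025) obtain convergence to the safe set without a strict decrease. Exponentially growing weights appear in the barrier-value functions of Choi et al. (2021). Hess et al. (2026) show that these weights bound the drift of a learned safety filter.

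Both remedies for nonlinear systems are therefore known ideas. We add the worst-case bounds that rank them, and the result that linear systems need neither. Grimm et al. (2004) found a related contrast between linear and nonlinear MPC for arbitrarily small perturbations. Their nonrobustness comes from discontinuities, whereas the value function in Theorem 5 is locally Lipschitz.

**Outline:** Section 2 states the setting. Sections 3 and 4 treat linear and nonlinear systems, and Section 5 presents the nonlinear example. The remaining proofs are in the appendices.

**Definitions:** The operations $[v]_+=\max(v,0)$ and $v\vee w=\max(v,w)$ act componentwise. We write $\mathrm{sat}(v)=\min(1,[v]_+)$ and $\|x\|_P=\sqrt{x^\top Px}$. The vector of ones is $\mathbf 1$.

## 2. Problem Formulation and MPC Background

Let

$$x(k+1)=f(x(k),u(k)),\tag{3}$$

with $f$ locally Lipschitz and $f(0,0)=0$. The sets $\mathcal X=\{x\in\mathbb R^{n_x}\mid Hx\le\mathbf 1\}$, $H\in\mathbb R^{m\times n_x}$, and $\mathcal U$ are compact polytopes with the origin in their interiors. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q\succeq0$ and $R\succ0$. The terminal cost $V_{\mathrm f}$ is a positive semidefinite quadratic form. The terminal set $\mathcal X_{\mathrm f}=\{x\mid\|x\|_P\le1\}$, $P\succ0$, need not lie in $\mathcal X$. Throughout, $N\ge2$ and $\eta\in(0,1)$.

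With $h_j=\max_{x\in\mathcal X_{\mathrm f}}H_jx$, the state slack and the terminal slack are

$$s(x)=[Hx-(1-\eta)\mathbf 1]_+,\qquad \sigma(x)=[\,\|x\|_P\,h-(1-\eta)\mathbf 1]_+ .\tag{4}$$

They satisfy $s\le\sigma$. Both vanish on $\alpha_0\mathcal X_{\mathrm f}$, where $\alpha_0=\min\{1,(1-\eta)/\max_jh_j\}$.

A *plan* from $x$ is an $N$-step trajectory $(x_i,u_i)$ of (3) with $x_0=x$, $u_i\in\mathcal U$ and $x_N\in\mathcal X_{\mathrm f}$. The value function is

$$V(x)=\min_{\text{plans}}\ \underbrace{V_{\mathrm f}(x_N)+\sum_{i=0}^{N-1}\ell(x_i,u_i)}_{\text{performance}}+\underbrace{\rho\,\varphi_N(\sigma(x_N))+\rho\sum_{i=0}^{N-1}\varphi_i\big(s(x_i)\vee\sigma(x_N)\big)}_{\text{safety}} .\tag{5}$$

The penalties $\varphi_0\le\varphi_1\le\dots\le\varphi_N$ are continuous nondecreasing functions on $[0,\infty)$ with $\varphi_i(0)=0$ and $\varphi_0(\eta)>0$. For a vector argument, they are summed over its components.

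The *uniform penalty* $\varphi_i(\xi)=\xi$ gives the problem of Chatzikiriakos et al. (2024), after minimizing over their slack variables and terminal set scaling.

Let $\mathcal F$ be the set of states that have a plan, and set $V=\infty$ elsewhere. Let $\mathcal X_N^\eta$ be the set of states that have a plan with all slacks zero. With $\bar\ell=\max_{\mathcal X\times\mathcal U}\ell$, we have for every $\rho$

$$V_{\max}:=\sup_{\mathcal X_N^\eta}V\ \le\ \bar J:=N\bar\ell+\max_{\mathcal X_{\mathrm f}}V_{\mathrm f}.$$

**Assumption 1.** There are $K:\mathcal X_{\mathrm f}\to\mathcal U$ and $\lambda\ge0$ such that, for all $x\in\mathcal X_{\mathrm f}$,

$$\|f(x,K(x))\|_P\le\lambda\|x\|_P,\qquad V_{\mathrm f}(f(x,K(x)))\le V_{\mathrm f}(x)-\ell(x,K(x)),$$

and $\bar\lambda:=\lambda\big(1+\frac{\eta}{(1-\eta)(N+1)}\big)<1$.

This strengthens the original terminal assumption, which corresponds to $\lambda\le1$. Any $\lambda<1$ suffices once $N$ is large or $\eta$ is small. If a plan is continued by $K$, then

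$$V_{\mathrm f}(x_N)\ge\sum_{i\ge N}\ell(x_i,K(x_i)),\qquad \sigma(x_N)\ge s(x_i)\quad\text{for all } i\ge N.\tag{6}$$

**Assumption 2.** The function $\tilde V:\mathbb R^{n_x}\to\mathbb R\cup\{\infty\}$ satisfies $|\tilde V-V|\le\hat\varepsilon$ on $\mathcal F$. For each $x\in\mathcal F$, the minimum in (1) is attained and every minimizer satisfies $f(x,\tilde u)\in\mathcal F$.

This combines Assumptions 3 and 4 of Chatzikiriakos et al. (2024).

We say that $\hat\varepsilon$ is *tolerated* if, for every $\tilde V$ satisfying Assumption 2, every closed-loop trajectory of (1) from $\mathcal X_N^\eta$ stays in $\mathcal X$. The *relative tolerance* $\tau$ is the supremum of all $\gamma\ge0$ such that $\gamma\eta\rho$ is tolerated for all sufficiently large $\rho$. It is zero if there is no such $\gamma$.

An *extended plan* is a trajectory of $N+1$ steps with inputs in $\mathcal U$ and $x_{N+1}\in\alpha_0\mathcal X_{\mathrm f}$.

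**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $x\in\mathcal F$.*

*(a) If a plan from $x$ has $\sigma(x_N)\le\frac{\eta}{N+1}\mathbf 1$, then appending $K(x_N)$ gives an extended plan with $\|x_{N+1}\|_P\le\bar\lambda\alpha_0$.*

*(b) Every extended plan from $x$ satisfies*

$$\ell(x,\tilde u)+V(f(x,\tilde u))\le V_{\mathrm f}(x_{N+1})+\sum_{i=0}^{N}\ell(x_i,u_i)+\rho\sum_{i=1}^{N}\varphi_{i-1}(s(x_i))+2\hat\varepsilon.\tag{7}$$

**Proof.** For (a), definition (4) gives

$$\|x_N\|_P\le\min\Big\{1,\frac{1-\eta+\eta/(N+1)}{\max_jh_j}\Big\}\le\alpha_0\Big(1+\frac{\eta}{(1-\eta)(N+1)}\Big).$$

Multiplying by $\lambda$ proves the claim.

For (b), the last $N$ steps form a plan from $x_1$ with zero terminal slack, and its cost bounds $V(x_1)$. Optimality in (1) and two uses of the error bound give $\ell(x,\tilde u)+V(f(x,\tilde u))\le\ell(x,u_0)+V(x_1)+2\hat\varepsilon$. ∎

## 3. Constraint satisfaction for linear systems

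In this section $f(x,u)=Ax+Bu$.

### 3.1 Compensating for arbitrary errors

Let $\mathcal X^+=A\mathcal X+B\mathcal U$ and define

$$\bar V_{\mathrm f}=\max_{\mathcal X^+}V_{\mathrm f},\qquad \mu=\frac{(1-\bar\lambda)\alpha_0}{\max\{1,\max_{x\in\mathcal X^+}\|x\|_P\}},\qquad G_N=2\Big(N+\sqrt{2N/\mu}+1/\mu\Big).$$

The constant $\mu\in(0,1]$ is independent of $\rho$ and nondecreasing in $N$. Hence $G_N=2N+O(\sqrt N)$ when the other data are fixed.

**Theorem 2.** *Consider a linear system with the uniform penalty, and let Assumption 1 hold. An error bound $\hat\varepsilon\ge0$ is tolerated whenever*

$$\eta\rho\ge\max\{V_{\max},\bar V_{\mathrm f}\}+G_N\hat\varepsilon.\tag{8}$$

*In particular, $\tau\ge1/G_N$.*

**Proof.** The idea is that a closed loop which postpones a violation for $N$ steps shows, in hindsight, that part of this violation was avoidable.

Along a closed-loop trajectory from $\mathcal X_N^\eta$, write

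$$d=2\hat\varepsilon,\qquad v_k=V(x(k)),\qquad \ell_k=\ell(x(k),u(k))+\rho\|s(x(k))\|_1 .$$

If $v_k\le\eta\rho$, then (5) implies $x(k)\in\mathcal X$, and an optimal plan satisfies $(N+1)\|\sigma(x_N)\|_1\le\eta$. It therefore suffices to rule out a first time $t$ with $v_t>\eta\rho$. Suppose that such a time exists.

*Step 1: the shift argument.* For a trajectory of $N+1$ steps, let

$$C=V_{\mathrm f}(x_{N+1})+\sum_{i=0}^N\big(\ell(x_i,u_i)+\rho\|s(x_i)\|_1\big).$$

This is a convex function of the trajectory. By (7), every extended plan from $x(k)$ satisfies

$$\ell_k+v_{k+1}\le C+d.\tag{9}$$

For $k<t$, extend an optimal plan as in Lemma 1(a). Assumption 1 and $s\le\sigma$ give $C\le v_k$, so

$$\ell_k+v_{k+1}\le v_k+d\qquad(k<t).\tag{10}$$

Consequently $v_{t-i}>\eta\rho-id$ for $0\le i\le t$. Put $b=\sqrt{2N/\mu}$. Taking $i=t$ and using $v_0\le V_{\max}$ and (8), we obtain $d>0$ and $t>N+1+b$.

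*Step 2: a candidate built from the closed loop.* Let $0\le k\le t-N-1$. Form the convex combination of two trajectories from $x(k)$: the extended optimal plan, with weight $1-\mu$, and the closed-loop segment $x(k),\dots,x(k+N+1)$, with weight $\mu$. By linearity, the result is a trajectory with inputs in $\mathcal U$.

Since $x(k+N+1)\in\mathcal X^+$, its final state has $P$-norm at most $\bar\lambda\alpha_0+(1-\bar\lambda)\alpha_0=\alpha_0$. It is thus an extended plan. Convexity of $C$ and (9) yield

$$\ell_k+v_{k+1}\le(1-\mu)v_k+\mu\Big(\sum_{j=k}^{k+N}\ell_j+\bar V_{\mathrm f}\Big)+d .$$

Summing (10) gives $\sum_{j=k+1}^{k+N}\ell_j\le v_{k+1}-v_{k+N+1}+Nd$. We insert this bound and use $\ell_k\ge0$ to obtain

$$\mu\,(v_{k+N+1}-E)\le(1-\mu)(v_k-v_{k+1}),\qquad E:=\bar V_{\mathrm f}+(N+1/\mu)d.\tag{11}$$

*Step 3: summation.* By (8), $\eta\rho\ge E+bd$, and so $v_{t-i}-E>(b-i)d$. Sum (11) over $k=t-N-1-i$ for $i=0,\dots,\lfloor b\rfloor$. These indices are nonnegative by Step 1.

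The sum of the left-hand sides exceeds

$$\mu d\sum_{i=0}^{\lfloor b\rfloor}(b-i)\ge\frac{\mu db^2}{2}=Nd.$$

The right-hand sides telescope to $(1-\mu)(v_{t-N-1-\lfloor b\rfloor}-v_{t-N})$. This is at most $Nd$, because the first value is at most $\eta\rho$ and the second exceeds $\eta\rho-Nd$. We have reached a contradiction. ∎

Theorem 2 allows singular $Q$ and does not require $\tilde V$ to be convex. It also gives a precise meaning to the split into performance and safety. The proof uses the error bound only on $\mathcal F\cap\mathcal X^+$, where the performance part is bounded independently of $\rho$. Suppose that the safety part is learned with error at most $\gamma\eta\rho$ for a fixed $\gamma<1/G_N$, and that the feasibility requirement in Assumption 2 holds. Then any fixed bounded function, including zero, can replace the performance part without loss of constraint satisfaction once $\rho$ is large.

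### 3.2 Dependence on the horizon

The factor $2N$ in (8) cannot be improved in general, even with other penalties. Since $\rho$ could otherwise be absorbed into the $\varphi_i$, we compare penalties with Lipschitz constant one.

**Theorem 3.** *There are a linear system with two states and one input, costs, terminal ingredients, and $\eta_0>0$ with the following property. For each $\eta\le\eta_0$ there is a polytope $\mathcal X$ such that, for all $N\ge2$ and all $1$-Lipschitz penalties, Assumption 1 holds and $\tau\le1/(2N-2)$.*

The proof is in Appendix B.2. For this system and the uniform penalty, Theorems 2 and 3 give $2N\tau\to1$. The system is exponentially unstable, and the next result shows that this is necessary.

**Theorem 4.** *Consider a linear system with the uniform penalty, and let all eigenvalues of $A$ have modulus at most one. There are $T\in\mathbb N$ and $M\ge0$, independent of $N$ and $\rho$, such that the following holds. For every $N\ge T$ for which Assumption 1 holds, $\hat\varepsilon$ is tolerated whenever*

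$$\eta\rho\ge M+4T\hat\varepsilon .$$

*With the other data fixed, one can take $T=O(\log(1/\eta))$ as $\eta\to0$.*

The proof is in Appendix A.1.

## 4. Constraint satisfaction for nonlinear systems

### 4.1 Limits of the uniform penalty

For nonlinear dynamics, the convex combination in Step 2 need not be a trajectory. The conclusion of Theorem 2 fails as well.

**Theorem 5.** *Let $N\ge2$, $\eta\in(0,1)$ and $\kappa>1$, and use the uniform penalty. There are a problem with three states, one input and $Q\succ0$, and a smooth function $\varepsilon$ independent of $\rho$, such that:*

1. *Assumption 1 holds, $\mathcal F=\mathbb R^3$, and $V$ is locally Lipschitz.*
2. *The error satisfies $2\sup|\varepsilon|\le\kappa\,\ell_{\min}$.*
3. *There is an initial state in $\mathcal X_N^\eta$ from which, for every $\rho>0$, every closed-loop trajectory under $\tilde V=V+\varepsilon$ leaves $\mathcal X$.*

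Section 5 gives the construction. The error is independent of $\rho$ and can be assigned entirely to the performance part. Thus even an exact safety part and an arbitrarily large penalty do not ensure constraint satisfaction.

### 4.2 Stage-dependent penalties

We next quantify how much is gained by varying the penalty along the horizon. Consider finite lists of pairs $(i_l,\xi_l)$, each describing a slack $\xi_l\ge0$ at a prediction step $i_l\in\{1,\dots,n\}$. The *cost* of a list is $\sum_l\varphi_{i_l}(\xi_l)$, and its *shifted cost* is $\sum_l\varphi_{i_l-1}(\xi_l)$.

Let $F_n(c)$ be the supremum of the shifted costs over all lists with cost at most $c$, and define

$$\Delta_n=\sup_{0\le c\le\varphi_0(\eta)}\big(c-F_n(c)\big).\tag{12}$$

This is the largest decrease that shifting guarantees at a safe level $c$. It depends only on $\eta$ and the penalties, and $0\le\Delta_N\le\Delta_{N-1}$.

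**Theorem 6.** *Fix $N$, $\eta$ and penalties $\varphi_0\le\dots\le\varphi_N$ as in Section 2.*

*(a) Suppose that*

$$\sum_{i=0}^N\varphi_i\Big(\frac{\eta}{N+1}\Big)\ge\varphi_0(\eta).\tag{13}$$

*Then every problem satisfying Assumption 1 tolerates $\hat\varepsilon$ whenever $\rho\Delta_N>\bar J+2\hat\varepsilon$. In particular, $\tau\ge\Delta_N/(2\eta)$.*

*(b) For every $\gamma>\Delta_{N-1}/(2\eta)$, there is a problem satisfying Assumption 1, with one input and $\mathcal F=\mathbb R^{n_x}$, for which $\tau\le\gamma$. Its state dimension may depend on $\gamma$, $N$, $\eta$ and the penalties.*

**Proof.** For (a), choose $c\le\varphi_0(\eta)$ with $\bar J+\rho F_N(c)+2\hat\varepsilon<\rho c$. The set $\{V<\rho c\}$ contains $\mathcal X_N^\eta$. We show that it is invariant and lies in $\mathcal X$.

Let $V(x)<\rho c$ and take an optimal plan. Since $\varphi_i(\eta)\ge c$, the states $x_0,\dots,x_{N-1}$ lie in $\mathcal X$. The performance cost is therefore at most $\bar J$. By (13), $\sigma(x_N)\le\frac{\eta}{N+1}\mathbf 1$, so Lemma 1(a) applies.

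The components of $s(x_1),\dots,s(x_N)$ form a list with cost at most $c$. Thus (7) and Assumption 1 give

$$V(f(x,\tilde u))\le\bar J+\rho F_N(c)+2\hat\varepsilon<\rho c .$$

Part (b) is proved in Appendix B.3. ∎

The two bounds differ only in whether the terminal step is included in (12). Up to this step, the shift argument is therefore exact in the worst case over nonlinear systems.

Let $\tau^*$ be the infimum of $\tau$ over all problems that have the given $N$, $\eta$ and penalties and satisfy Assumption 1.

**Corollary 7.** *For penalties as in Section 2, the following hold.*

1. *If $\varphi_0=\dots=\varphi_{N-1}$, then $\tau^*=0$, whatever the shape of this common penalty.*
2. *All weights $\varphi_i(\xi)=w_i\xi$ with $0<w_0\le\dots\le w_N\le1$ have $\tau^*\le\frac1{2e(N-1)}$. The choice $w_i=\big(\frac N{N+1}\big)^{N-i}$ has $\tau^*\ge\frac1{2e(N+1)}$.*
3. *All $1$-Lipschitz penalties have $\tau^*\le\frac1{2N}$. The choice $\varphi_i(\xi)=\big[\xi-\eta\frac{N-i}{N+1}\big]_+$ has $\tau^*\ge\frac1{2N+2}$.*

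The proof is in Appendix A.2. The last choice tightens step $i$ by $\eta(i+1)/(N+1)$, which is a linear version of the growing tightening of Wabersich and Zeilinger (2023). That mechanism is thus asymptotically optimal in this class, while reweighting alone loses a factor $e$. On a fixed linear system, the uniform penalty already guarantees the same leading order $1/(2N)$.

## 5. Nonlinear Example

We now prove Theorem 5. The terminal ingredients come from the following observation.

**Lemma 8.** *Let $f$ be bounded, with $|f_i(x,0)|\le c\sum_{j<i}|x_j|$ for all $i$ and $x$. Then there are terminal ingredients with $K=0$ that satisfy Assumption 1 and for which the range of $f$ lies in the interior of $\mathcal X_{\mathrm f}$.*

**Proof.** Take $P=\beta\,\mathrm{diag}(\delta^2,\delta^4,\dots,\delta^{2n_x})$ with $0<\delta\le1$. The inequality $\delta^i|f_i(x,0)|\le c\delta\sum_j\delta^j|x_j|$ shows that $\lambda=c\delta n_x$ is admissible. Choose $\delta$ so that $\bar\lambda<1$. Then choose $\beta>0$ small enough for the range condition, and let $V_{\mathrm f}$ be a large multiple of $\|x\|_P^2$. ∎

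**The system.** Let $a=1-\eta$, and choose $\nu\in(0,1)$ with $1+3\nu\le\kappa(1-\nu)^2$. Put $\chi(p)=\mathrm{sat}((p-1+\nu)/\nu)$. The state is $x=(p,z,y)$, the input is $u\in[-1,1]$, and

$$\begin{aligned}
p^+&=\chi(p)\,\mathrm{sat}(3u),\\
z^+&=\chi(p)\,\mathrm{sat}(3u)\,\mathrm{sat}\big(z+(1-u)^2\big),\\
y^+&=\chi(p)\,\mathrm{sat}(2-3u)\,\big(a+\mathrm{sat}(z)\big).
\end{aligned}\tag{14}$$

One can read $p=1$ as a closed latch and $z$ as a stored load. Holding the latch with less than full effort increases the load, and releasing it produces the peak $y=a+z$. We take

$$\mathcal X=\Big\{|p|\le\tfrac1a,\ |z|\le\tfrac1{a\sqrt\nu},\ |y|\le1\Big\},\qquad \ell=p^2+\nu z^2+\frac{y^2}{a^2}+\nu u^2 .$$

Since $\chi(p)\le|p|$, Lemma 8 applies. Every input sequence then yields a plan. Hence $\mathcal F=\mathbb R^3$, and $V$ is locally Lipschitz as a minimum over the fixed compact set $\mathcal U^N$.

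A state in $(1-\eta)\mathcal X$ with $p\le1-\nu$ is mapped to the origin, so it belongs to $\mathcal X_N^\eta$. All other states have $\ell(x,0)\ge(1-\nu)^2$. Thus $\ell_{\min}\ge(1-\nu)^2$.

**The value function.** For $z\in[0,1]$, let $W(z)=(a+z)^2/a^2+\rho z$. Every state with $y=a+z$ has value at least $W(z)$, with equality at $(0,0,a+z)$. Moreover,

$$V(1,z,y)\ge1+\nu z^2+W(z),\quad\text{with equality if }y=0.\tag{15}$$

To see this, continue any plan by $K=0$. While the inputs exceed $1/3$, the coordinate $p$ stays at $1$ and $z$ does not decrease. The first input that is at most $1/3$ produces $y\ge a+z$. By (5) and (6), this costs at least $W(z)$ in addition to the initial stage cost. For $y=0$, the zero input sequence attains the bound.

**The error.** Let $\hat\varepsilon=(1+3\nu)/2$, so that $2\hat\varepsilon\le\kappa\ell_{\min}$. Choose a smooth function $\varepsilon$ of $y$ alone with

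$$|\varepsilon|\le\hat\varepsilon,\qquad \varepsilon(0)=\varepsilon(a+1)=-\hat\varepsilon,\qquad \varepsilon=\hat\varepsilon\ \text{ on }[a,1].$$

**The closed loop.** Start at $(1,0,0)$, which lies in $\mathcal X_N^\eta$ because the zero inputs need no slack. Suppose that a closed-loop trajectory stays in $\mathcal X$.

At a state $x=(1,z,y)$ with $z\in[0,1]$, the controller minimizes $\Phi(u)=\nu u^2+\tilde V(f(x,u))$. By (15),

$$\Phi(1)\le1+2\nu+W(z)-\hat\varepsilon<W(z)+\hat\varepsilon .$$

An input $u\le1/3$ gives $y^+=a+z$. If $z\le\eta$, then $\Phi(u)\ge W(z)+\hat\varepsilon$, so this input is not selected. If $z>\eta$, it leaves $\mathcal X$. Hence all applied inputs exceed $1/3$, and $p=1$ at all times.

Let $\Lambda\ge2$ be a Lipschitz constant of the increasing function $\nu z^2+W(z)$ on $[0,1]$. For $v\in[0,1/3]$, the input $1-v$ gives $y^+=0$, and (15) yields

$$-2\nu v\le\Phi(1-v)-\Phi(1)\le-\nu v+\Lambda v^2 .$$

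At $v=\nu/(2\Lambda)$, the upper bound equals $-\nu^2/(4\Lambda)$. Every minimizer therefore satisfies $1-u\ge\nu/(8\Lambda)$, and by (14) the load reaches $z=1$ in finitely many steps.

At that time $\Phi(0)=W(1)-\hat\varepsilon$, whereas (15) gives $\Phi(u)\ge1+W(1)-\hat\varepsilon$ for all $u>1/3$. The applied input is thus at most $1/3$, a contradiction. This proves Theorem 5. ∎

## Appendix A. Proofs

### A.1 Proof of Theorem 4

We use the following result (Yang et al., 1997). If $(A,B)$ is stabilizable and all eigenvalues of $A$ have modulus at most one, then every state can be steered asymptotically to zero with inputs in any prescribed neighborhood of zero. Stabilizability follows here from Assumption 1.

Steer the vertices of $\mathcal X$ into $\frac12\alpha_0\mathcal X_{\mathrm f}$, keep them there with $K$, and take convex combinations. This gives $L\ge1$ such that every $x\in\mathcal X$ can be steered into $\frac12\alpha_0\mathcal X_{\mathrm f}$ in exactly $L$ steps. We call these steps, followed by $K$, the *rescue* from $x$.

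Put $a=1-\eta$. There are $\Gamma>0$ and $J_{\mathrm r}\ge0$ such that every rescue has the following properties:

- At steps $0,\dots,L-1$, it satisfies $Hx-a\mathbf 1\le\Gamma\mathbf 1$.
- From step $L$ on, it satisfies $Hx-a\mathbf 1\le-\frac a2\mathbf 1$.
- Its performance cost over any horizon of at least $L$ steps, including $V_{\mathrm f}$, is at most $J_{\mathrm r}$.

Define positive weights $\beta_0,\dots,\beta_{n-1}$ with sum one by $\Gamma\beta_j=\frac a2\sum_{j'<j}\beta_{j'}$ for $j\ge1$. Then $\beta_0=(1+a/(2\Gamma))^{1-n}$. Choose the least $n\ge1$ with $mL\Gamma\beta_0\le\eta/2$, and set

$$T=nL,\qquad M=2(T\bar\ell+J_{\mathrm r}).$$

For $\eta\le1/2$, the constants $L$ and $\Gamma$ can be chosen independently of $\eta$. This gives $T=O(\log(1/\eta))$.

Now let $(\hat x_i,\hat u_i)_{i<T}$ be any trajectory in $\mathcal X\times\mathcal U$. For each $j<n$, follow it for $jL$ steps and then apply the rescue. Let $(x_i,u_i)$ be the convex combination of these $n$ trajectories with weights $\beta_j$. For $jL\le i<(j+1)L$,

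$$Hx_i-a\mathbf 1\le\Big(\Gamma\beta_j-\frac a2\sum_{j'<j}\beta_{j'}\Big)\mathbf 1+s(\hat x_i).$$

The term in parentheses is zero unless $j=0$. From step $T$ on, the combination lies in $\alpha_0\mathcal X_{\mathrm f}$. By convexity of the costs, every $N'\ge T$ satisfies

$$V_{\mathrm f}(x_{N'})+\sum_{i<N'}\big(\ell(x_i,u_i)+\rho\|s(x_i)\|_1\big)\le\sum_{i<T}\big(\ell(\hat x_i,\hat u_i)+\rho\|s(\hat x_i)\|_1\big)+J_{\mathrm r}+\frac{\eta\rho}2 .\tag{16}$$

Applying (16) with $N'=N$ to a plan without slack gives $V_{\max}\le(M+\eta\rho)/2$.

In the notation of the proof of Theorem 2, suppose that $t$ is the first time with $v_t>\eta\rho$. Inequalities (9) and (10) hold as before. If $t<T$, then (10) gives $v_t\le V_{\max}+Td$.

If $t\ge T$, put $k=t-T$ and apply (16) with $N'=N+1$ to the closed-loop segment starting at $x(k)$. By (9),

$$\ell_k+v_{k+1}\le\sum_{j=k}^{t-1}\ell_j+J_{\mathrm r}+\frac{\eta\rho}2+d .$$

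By (10), $\sum_{j=k+1}^{t-1}\ell_j\le v_{k+1}-v_t+(T-1)d$. Hence $v_t\le J_{\mathrm r}+\eta\rho/2+Td$.

In both cases $v_t\le(M+\eta\rho)/2+2T\hat\varepsilon\le\eta\rho$, a contradiction. ∎

### A.2 Proof of Corollary 7

By Theorem 6, it suffices to bound $\Delta_{N-1}$ from above, and to bound $\Delta_N$ from below while checking (13).

*Part 1.* For $0\le c\le\varphi_0(\eta)$, continuity gives $\xi$ with $\varphi_0(\xi)=\varphi_1(\xi)=c$. Thus $F_{N-1}(c)=c$ and $\Delta_{N-1}=0$.

*Part 2.* Here $F_n(c)=r_nc$ with $r_n=\max_{1\le i\le n}w_{i-1}/w_i$, so $\Delta_n=\eta w_0(1-r_n)$. Since $w_0\le r_{N-1}^{N-1}$,

$$\frac{\Delta_{N-1}}\eta\le\max_{0\le r\le1}r^{N-1}(1-r)=\frac{(1-1/N)^N}{N-1}\le\frac1{e(N-1)} .$$

The stated weights give $\Delta_N/\eta=\big(\frac N{N+1}\big)^N/(N+1)\ge1/(e(N+1))$. Condition (13) holds because $w_i\ge w_0$.

*Part 3.* Let $c\le\varphi_0(\eta)$ with $\delta:=c-F_{N-1}(c)>0$. Let $t_i$ be the smallest solution of $\varphi_i(t_i)=c$. For $1\le i\le N-1$, the list with the single pair $(i,t_i)$ shows that $\varphi_{i-1}(t_i)\le c-\delta$. Monotonicity and the Lipschitz bound give $t_{i-1}\ge t_i+\delta$. Also $t_{N-1}\ge c\ge\delta$. Hence $\eta\ge t_0\ge N\delta$, which proves $\Delta_{N-1}\le\eta/N$.

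For the stated penalties, take $c=\varphi_0(\eta)=\eta/(N+1)$. Then $\varphi_i(\xi)\le c$ implies $\varphi_{i-1}(\xi)=0$. Thus $F_N(c)=0$ and $\Delta_N\ge\eta/(N+1)$. The term $i=N$ alone gives (13). ∎

## Appendix B. Examples of constraint violations

### B.1 Realizing a trajectory by a fixed error function

A learning error is a fixed function of the state and cannot be chosen anew at each time step. The following lemma constructs such a function from a suitable trajectory. Write $\underline V(x)=\min_{u\in\mathcal U}V(f(x,u))$.

**Lemma 9.** *Let Assumption 1 hold. Let $x(0),\dots,x(t)$ be a trajectory with inputs $u(k)\in\mathcal U$, $x(0)\in\mathcal X_N^\eta$ and $x(t)\notin\mathcal X$. Suppose that for every $k<t$:*

*(i) $x(j)\notin f(x(k),\mathcal U)$ for all $j\in\{1,\dots,t\}\setminus\{k+1\}$;*

*(ii) $x(k+1)$ has a plan that ends in the interior of $\mathcal X_{\mathrm f}$ and whose cost $W_{k+1}$ satisfies $\ell(x(k),u(k))+W_{k+1}<\underline V(x(k))+2\hat\varepsilon$.*

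*Then $\hat\varepsilon$ is not tolerated, even if the error is required to be smooth.*

**Proof.** Since $\mathcal U$ is compact and $\mathcal X_{\mathrm f}$ is closed, $V$ and $\underline V$ are lower semicontinuous. By (i), the points $x(1),\dots,x(t)$ are distinct.

Put $\mathcal B_0=\{x(0)\}$. Choose open balls $\mathcal B_k$ centered at $x(k)$, $1\le k\le t$, with disjoint closures and $\mathcal B_t\cap\mathcal X=\emptyset$, such that for all $k<t$ and $x\in\mathcal B_k$:

1. $f(x,\mathcal U)$ meets none of $\mathcal B_1,\dots,\mathcal B_t$ except $\mathcal B_{k+1}$;
2. $f(x,u(k))$ lies in the concentric ball of half the radius of $\mathcal B_{k+1}$;
3. $\ell(x,u(k))+V(f(x,u(k)))<\underline V(x)+2\hat\varepsilon$.

By (i) and compactness, property 1 holds once all radii are below a common threshold. Properties 2 and 3 follow by choosing the radii in the order $t,t-1,\dots,1$. For property 3, the inputs of the plan in (ii) remain feasible near $x(k+1)$, their cost is continuous in the state, and $\underline V$ is lower semicontinuous.

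Let $\varepsilon$ be smooth with $|\varepsilon|\le\hat\varepsilon$, equal to $-\hat\varepsilon$ on the half-radius balls and to $\hat\varepsilon$ outside $\mathcal B_1\cup\dots\cup\mathcal B_t$. Then $\tilde V=V+\varepsilon$ satisfies Assumption 2. Indeed, it is lower semicontinuous and infinite outside $\mathcal F$, and each state in $\mathcal F$ has a successor in $\mathcal F$.

At $x\in\mathcal B_k$, the input $u(k)$ gives an objective in (1) below $\underline V(x)+\hat\varepsilon$. Every input whose successor misses $\mathcal B_{k+1}$ gives at least this value. The closed loop therefore visits $\mathcal B_1,\dots,\mathcal B_t$ and leaves $\mathcal X$. ∎

Below, $C$ denotes constants independent of $\rho$.

### B.2 Proof of Theorem 3

Let $A=\mathrm{diag}(3,2)$, $B=(2,1)^\top$, $\mathcal U=[-1,1]$, $Q=I$ and $R=1$. The pair $(A,B)$ is controllable. Take the LQR feedback and cost as $K$ and $V_{\mathrm f}$, and a small sublevel set of $V_{\mathrm f}$ as $\mathcal X_{\mathrm f}$, so that $\lambda<1$. With $g(x)=x_1-x_2$, let

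$$\mathcal X=\{x\mid 6(1-\eta)g(x)\le1,\ \|x\|_\infty\le3\}.$$

The first constraint is tightened to $g(x)\le1/6$. Choose $\eta_0\le1/6$ so small that, for all $\eta\le\eta_0$, Assumption 1 holds for every $N\ge2$ and the box $\{\|x\|_\infty\le3\eta\}$ lies in the interior of $\alpha_0\mathcal X_{\mathrm f}$. This is possible because $\alpha_0$ stays bounded away from zero as $\eta\to0$.

Put $T=N-1$ and let $\gamma>1/(2T)$. Choose $\zeta$ with $\eta<\zeta<\min\{2\eta,2\gamma\eta T\}$. Set $\theta=\zeta/(6(1-\eta))$, so that $\theta\le\eta/2\le1/12$.

*The trajectory.* The constant input $-1$ generates

$$\bar x(t)=(1-3^{t-N},\,1-2^{t-N}),\qquad 0\le t\le N .$$

This trajectory has $\bar x(N)=0$, $g(\bar x(T))=1/6$, and $g(\bar x(t))\le5/36$ for $t<T$. The numbers $g_j=g(A^jB)=2\cdot3^j-2^j$ satisfy $g_j\ge3^j$ and $g_{j+1}\ge3g_j$. We apply Lemma 9 to

$$x(0)=\bar x(0),\qquad u(k)=-1+\frac{\theta}{T\,g_{T-1-k}},\qquad 0\le k<T .$$

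*Plans.* From $x(k)$, $0\le k\le T$, apply $-1$ until the state at time $N$ is reached, and apply $K$ afterwards. At a time $t\in[k,N]$, the deviation from $\bar x(t)$ is

$$\frac\theta T\sum_{i<k}\frac{A^{t-1-i}B}{g_{T-1-i}} .$$

Its maximum norm is at most $6\theta\le3\eta$. The tightened box constraints therefore hold, and the state at time $N$ lies in the interior of $\alpha_0\mathcal X_{\mathrm f}$.

The value of $g$ on the deviation is at most $\theta/3\le1/36$ for $t<T$, and equals $\theta k/T$ for $t=T$. The only slack of this plan is thus $\zeta k/T$, at time $T$. In particular, $x(0)\in\mathcal X_N^\eta$, $x(T)\notin\mathcal X$, and

$$W_{k+1}\le C+\rho\,\varphi_{T-k-1}\big(\zeta(k+1)/T\big).$$

*Condition (ii).* Since $g_j>0$ and $u\ge-1$, every continuation from $x(k)$ has slack at least $\zeta k/T$ at time $T$. Hence $\underline V(x(k))\ge\rho\,\varphi_{T-k-1}(\zeta k/T)$. The Lipschitz bound gives, for large $\rho$,

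$$\ell(x(k),u(k))+W_{k+1}-\underline V(x(k))\le C+\rho\zeta/T<2\gamma\eta\rho .$$

*Condition (i).* The function $q(x)=x_1-2x_2$ vanishes at $B$, so it equals $q(x(k+1))$ on all of $f(x(k),\mathcal U)$. The sequence $q(\bar x(t))$ is strictly increasing for $t\le N$. The numbers $q(A^jB)=2(3^j-2^j)$ are nonnegative and nondecreasing. Hence $q(x(k))$ is strictly increasing in $k$, which proves (i).

By Lemma 9, $\gamma\eta\rho$ is not tolerated for large $\rho$. Letting $\gamma$ decrease to $1/(2T)$ completes the proof. ∎

### B.3 Proof of Theorem 6(b)

Write $\Delta=\Delta_{N-1}$ and $c^*=\varphi_0(\eta)$. Choose $T\in\mathbb N$ with $\Delta+(c^*+2)/T<2\gamma\eta$, and put $c_k=c^*k/T$.

By (12), for each $k=0,\dots,T$ there is a list $\mathcal L_k$ with steps in $\{1,\dots,N-1\}$, cost at most $c_k$, and shifted cost at least $c_k-\Delta-1/T$. We take $\mathcal L_0$ to be empty and give the items of all lists distinct labels $l$. Finally, choose $\eta'>\eta$ with $\varphi_0(\eta')\le c^*+1/T$.

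*The system.* The state consists of $p_0,\dots,p_{T+1}$ and, for each item $l$, a delay line $y_{l,1},\dots,y_{l,i_l}$. For $u\in[-1,1]$, $0\le k\le T$ and $l\in\mathcal L_k$, let

$$\begin{aligned}
p_0^+&=0,& p_{k+1}^+&=\mathrm{sat}(1+u)\,\mathrm{sat}(p_k),\\
y_{l,1}^+&=\mathrm{sat}(1-u)\,\mathrm{sat}(p_k),& y_{l,i+1}^+&=\mathrm{sat}(y_{l,i})\quad(1\le i<i_l).
\end{aligned}$$

The constraints are

$$(1-\eta+\xi_l)\,y_{l,i_l}\le1\ \text{ for each }l,\qquad(1-\eta+\eta')\,p_{T+1}\le1,\qquad(1-\eta)\|x\|_\infty\le1 .$$

Take $Q=I$, $R=1$ and the terminal ingredients of Lemma 8, so that $\mathcal F=\mathbb R^{n_x}$.

Let $x(k)$ be the unit vector in the coordinate $p_k$. Then $x(0),\dots,x(T+1)$ is a trajectory for the constant input $1$, and $x(T+1)\notin\mathcal X$. Every successor of $x(k)$ has $p_j=0$ for $j\ne k+1$, which gives condition (i) of Lemma 9.

*Plans.* From $x(k)$, $k\le T$, the constant input $-1$ produces exactly the slacks in $\mathcal L_k$ and reaches the origin by step $N$. In particular, $x(0)\in\mathcal X_N^\eta$. From $x(T+1)$, the only slack is $\eta'$ at step $0$, and the next state is the origin. Thus, for $k\le T$,

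$$W_{k+1}\le C+\rho\big(c_k+(c^*+1)/T\big).$$

*Lower bound.* From $x(k)$, $k\le T$, apply any input, then any plan from the resulting state, and then $K$. There are two cases.

- All inputs at times $k,\dots,T$ are nonnegative. Then $p_{T+1}=1$ at time $T+1$, which gives a slack $\eta'$.
- A first negative input occurs at a time $j\in[k,T]$. Then each item $l\in\mathcal L_j$ produces the slack $\xi_l$ in its own constraint row, at prediction step $j-k+i_l-1\ge i_l-1$ of the plan.

By (6), slacks at steps $N$ and later are dominated by the terminal slack. Since $\varphi_0\le\dots\le\varphi_N$, the safety cost is at least $\rho c^*$ in the first case. In the second case, it is at least $\rho$ times the shifted cost of $\mathcal L_j$. Therefore

$$\underline V(x(k))\ge\rho\,(c_k-\Delta-1/T).$$

Combining the two bounds gives, for large $\rho$,

$$\ell(x(k),u(k))+W_{k+1}-\underline V(x(k))\le C+\rho\big(\Delta+(c^*+2)/T\big)<2\gamma\eta\rho .$$

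By Lemma 9, $\gamma\eta\rho$ is not tolerated for large $\rho$. Hence $\tau\le\gamma$. ∎
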